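# Exponentially Many Cubic Cores of Minimal Nonideal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Lehman's theorem, the shortest rows of a nondegenerate minimal nonideal matrix form a regular square matrix, its core. We prove that for n ≡ 2 (mod 3) the number of nonisomorphic n × n cores with three ones per row is at least exponential in n. By contrast, there are at most two minimal imperfect graphs of each order. The proof completes a square matrix by adding rows that all pass through one element. The same completion works for mixed packing and covering systems: *for all r, s ≥ 2, the circulant of order rs + 1 with r consecutive ones per row is the packing part of a polyhedrally minimal noninteger system, and its rows are exactly those tight at the unique fractional vertex.*

## 1 Introduction

Let V be a set of n elements. We identify subsets of V with their incidence vectors and families of subsets with 0–1 matrices, and we write x(A) for the sum of the coordinates of x in A. A *clutter* is a family in which no member contains another. Put

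$$P^{\le}(\mathcal A)=\{x\ge 0: x(A)\le 1\ (A\in\mathcal A)\},\qquad P^{\ge}(\mathcal A)=\{x\ge 0: x(A)\ge 1\ (A\in\mathcal A)\}.$$

A row A is *tight* at x if x(A) = 1. A *cover* of 𝒜 is a set meeting all its members, and the minimal covers form the *blocker* b(𝒜). The members of 𝒜 avoiding v form 𝒜 − v. We denote by $C_n^r$ the family of all sets of r consecutive elements of ℤₙ.

Following Sebő [14], a polyhedron P is *polyhedrally minimal noninteger* if it has a fractional vertex, while for every u ∈ V both P ∩ {x : x_u = 0} and the projection Pᵘ that forgets the coordinate u are integer. A clutter 𝒞 is *ideal* if $P^{\ge}(\mathcal C)$ is integer. It is *minimal nonideal* if $P^{\ge}(\mathcal C)$ is polyhedrally minimal noninteger.

Lehman [8] proved the following about every minimal nonideal clutter other than a degenerate projective plane. Its polyhedron has a unique fractional vertex, of the form (1/r)**1**. Exactly n rows are tight there, and they form a matrix with r ones in each row and column, called the *core*. Moreover n = rs − μ + 1, where s is the minimum size of a cover and μ ≥ 2. We call the core *cubic* if r = 3.

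Minimal imperfect graphs have the same structure with μ = 0, by Lovász [9] and Padberg [12]. Sebő [14], see also [6], obtained both results from one theorem about intersections $P^{\le}(A^{\le})\cap P^{\ge}(A^{\ge})$.

These theorems give necessary conditions. We study the converse: *which regular matrices actually occur?* For graphs, the Strong Perfect Graph Theorem [3] leaves only odd holes and odd antiholes. Cornuéjols and Novick [5] conjectured the analogue for clutters, namely that every sufficiently large core is an odd circuit or the core of its blocker. Wang [15] disproved this by constructing a square minimal nonideal matrix for each r ≥ 3.

A short list of cores remained conceivable. As far as we know, the published infinite families (see [1]) supply only a bounded number of cores of each order, and only finitely many cubic cores have been published (see [10]). Candidates are plentiful, since many matrices with Lehman's regularity properties are known [4], [11]. The difficulty, stressed by Mayhew, Pivotto and Royle [11], is to add rows that remove every fractional vertex but one without creating new ones. Lütolf and Margot [10] did this by computer search for small orders. The constructions of [1] and [5] add rows to odd circuits, which are already minimal nonideal.

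We use a single rule. Fix an element v and take the minimum covers that avoid v. For every minimal set R meeting all of them, add the row R ∪ {v}.

*Example 1.* The polyhedron $P^{\ge}(C_{20}^3)$ has a vertex that is 0 on the multiples of 4 and 1/2 elsewhere. Its tight rows form a circuit of length 15, so $C_{20}^3$ is not minimal nonideal. With v = 0, the rule adds, among others, the row {0, 4, 8, 12, 16}, which cuts this vertex off.

Section 2 states the results. Section 3 proves an exchange lemma common to packing and covering. Sections 4 and 5 apply it to the two cases, and Section 6 discusses the scope of the results.

## 2 Results

Let s ≥ 4 and n = 3s − 1. Call M ⊆ {1, …, s − 3} *sparse* if it contains no two consecutive integers. For sparse M, the *twisted circulant* 𝒜_M arises from $C_n^3$ by exchanging, for each m ∈ M, the middle elements of the two rows

$$\{3m-1,\ 3m,\ 3m+1\}\quad\text{and}\quad\{3m+2,\ 3m+3,\ 3m+4\}.$$

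Let F₁ = F₂ = 1, F₃ = 2, … be the Fibonacci numbers.

**Theorem 1.** *Let s ≥ 4 and n = 3s − 1. For every sparse M, the matrix 𝒜_M is the core of a minimal nonideal clutter whose minimum covers have s elements. At least $F_{s-3}/2$ of these cores are pairwise nonisomorphic.*

**Corollary 1.** *No class of matrices with only polynomially many isomorphism types of each order contains all cubic cores of minimal nonideal clutters.*

So the conjecture of Cornuéjols and Novick cannot be repaired by adding finitely many families like Wang's, even for r = 3.

The second theorem concerns the packing side. As in [14], a system $(A^{\le},A^{\ge})$ is *simple* if its two matrices have no common row.

**Theorem 2.** *Let r, s ≥ 2, n = rs + 1 and $A^{\le}=C_n^r$. There is a clutter $A^{\ge}$, all of whose members have more than r elements, such that $P^{\le}(A^{\le})\cap P^{\ge}(A^{\ge})$ is polyhedrally minimal noninteger and (1/r)**1** is its only fractional vertex. In particular, the system is simple.*

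Thus the alternative "r ≤ 2 or s ≤ 2" of the Strong Perfect Graph Theorem does not extend to polyhedrally minimal mixed systems, even when no covering row is tight at the fractional vertex.

We use two classical facts.

- If ℬ is ideal, then so is its blocker, and hence $P^{\ge}(b(\mathcal B))=\operatorname{conv}(\mathcal B)+\mathbb R_+^V$ (Lehman [7]).
- A 0–1 matrix whose ones are consecutive in every row, or in every column, is totally unimodular (see [13]).

## 3 From Polyhedra to Exchanges

Let ε = 1 for covering and ε = −1 for packing. Let 𝒜 be a family of r-element subsets of V, where r ≥ 2. Fix v ∈ V and put w := (1/r)**1**.

Let ℬ be a nonempty ideal clutter on V ∖ {v}. Suppose that each B ∈ ℬ has an *associate* A_B ∈ 𝒜, that distinct members have distinct associates, and that

$$|A_B\cap B|=1+\varepsilon,\qquad |A\cap B|=1\quad(A\in\mathcal A,\ A\ne A_B).\tag{1}$$

The rows to be added are

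$$\mathcal R:=\{R\cup\{v\}: R\in b(\mathcal B)\}.$$

Fix $x\in P^{\ge}(\mathcal R)$ with x_v ≤ 1 and ε(x(A) − 1) ≥ 0 for all A ∈ 𝒜. A *decomposition* of x is an expression

$$x=\omega w+\sum_{B\in\mathcal B}\lambda_B B+y,\qquad \omega,\lambda,y\ge0,\qquad \omega+\sum_{B\in\mathcal B}\lambda_B+y_v=1.\tag{2}$$

We would like the remainder y to be y_v times a feasible point. Accordingly, define the *violation* of A ∈ 𝒜 as

$$\delta(A):=\varepsilon\,(y_v-y(A)).$$

Call B ∈ ℬ *bad* if δ(A_B) > 0, and let Y be the support of y.

**Lemma 1.** *There is a decomposition of x with the following properties.*

*(a) δ(A) ≤ 0 unless A is the associate of a bad set.*

*(b) If B is bad, B′ ∈ ℬ and B′ ∖ B ⊆ Y, then B′ is bad and B ∖ B′ ⊆ Y.*

*(c) There are no r − 1 pairwise disjoint bad sets whose union contains V ∖ Y.*

*Proof.* Decompositions exist. If x_v = 1, take y = x. Otherwise the restriction of x/(1 − x_v) to V ∖ {v} lies in $P^{\ge}(b(\mathcal B))$. It therefore dominates a convex combination of members of ℬ, which gives (2) with ω = 0.

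By (1) and (2), every decomposition satisfies

$$\delta(A_B)=\varepsilon(1-x(A_B))+\lambda_B\le\lambda_B,$$

and δ(A) = ε(1 − x(A)) ≤ 0 if A is not an associate. This proves (a), and shows that λ_B > 0 whenever B is bad.

The decompositions form a polytope. Call one *optimal* if it minimizes the convex function Σ_A max{δ(A), 0}. On a segment joining two optimal decompositions this sum is constant, so each of its convex terms is affine there. Hence a set that is bad at either end is bad at the midpoint. By averaging, we obtain an optimal decomposition whose family of bad sets and whose support Y contain those of every other optimal decomposition. We show that it satisfies (b) and (c).

For (b), assume B′ ≠ B. Move a small amount η > 0 from λ_B to λ_{B′}, and replace y by y + η(B − B′). This is again a decomposition. By (1), δ(A_B) decreases by η, δ(A_{B′}) increases by η, and no other violation changes. So the new decomposition is optimal. The set B′ is bad in it, since otherwise the objective would have decreased. Its remainder is positive on B ∖ B′. The choice of the original decomposition now gives (b).

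For (c), suppose that B₁, …, B_{r−1} are such sets, and let G be the complement of their union. Then v ∈ G ⊆ Y and G + B₁ + ⋯ + B_{r−1} = rw. Decrease each $\lambda_{B_i}$ by a small η > 0, replace y by y − ηG, and increase ω by rη. This is again a decomposition. By (1), G meets the associates of the B_i in 1 − ε elements, and every other row in one element. So r − 1 positive violations decrease and the others are unchanged, contradicting optimality. □

In both applications we will show that (b) spreads badness until (c) is contradicted. It will follow that no set is bad.

## 4 Twisted Circulants and Their Associates

In this section ε = 1, r = 3 and q := s − 1. The letter m always denotes an element of M, so 1 ≤ m ≤ q − 2. Rename the elements 0, 1, …, n − 1 as

$$v,\ a_0,\ d_0,\ e_1,\ a_1,\ d_1,\ \dots,\ d_{q-1},\ e_q,\ a_q,$$

and put e₀ := d_q := v. The rows of 𝒜 := 𝒜_M are K₀ = {a_q, v, a₀} and

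$$C_i=\{e_i,a_i,d_i\}\quad(0\le i\le q),$$

$$L_i=\{a_{i-1},d_{i-1},e_i\},\quad K_i=\{d_{i-1},e_i,a_i\}\quad(1\le i\le q),$$

except that for m ∈ M,

$$K_m=\{d_{m-1},e_{m+1},a_m\},\qquad K_{m+1}=\{d_m,e_m,a_{m+1}\}.$$

Every element lies in three rows. Let ℬ consist of the s-element sets

$$T_i=\{d_0,\dots,d_{i-1},a_i,\dots,a_q\}\quad(0\le i\le q),$$

$$S_i=\{a_0,\dots,a_{i-1},e_i,\dots,e_q\}\quad(1\le i\le q),$$

except that *for m ∈ M, the set S_{m+1} contains d_m instead of a_m*.

Then (1) holds, with K_i the associate of T_i and L_i the associate of S_i. Without twists this is immediate. A twist does not affect the intersections with the T_i, which contain no e_j. The rows C_m and L_{m+1} contain both a_m and d_m, so the change in S_{m+1} does not affect them. Finally, S_i meets K_m and K_{m+1} exactly once each:

- in e_{m+1} and e_m, respectively, if i ≤ m;
- in e_{m+1} and d_m, if i = m + 1;
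- in a_m and a_{m+1}, if i ≥ m + 2.

The next two lemmas use the same observation. Let x be a vertex of a covering polyhedron, and let N be the submatrix given by the tight rows and the support of x. The positive part of x is the unique solution of Nz = **1**. Suppose that adding columns to other columns, or subtracting them, turns N into a 0–1 matrix with consecutive ones in each column. Then x is integer, since the operations are unimodular and the resulting matrix is totally unimodular.

**Lemma 2.** *ℬ is ideal.*

*Proof.* Order the members as T_q, …, T₀, S_q, …, S₁. Every column is an interval, except for the columns d_m, which consist of T_q, …, T_{m+1} and S_{m+1}. Let x be a vertex. The column d_m needs attention only if $x_{d_m}>0$ and S_{m+1} is tight. In that case x(S_{m+2}) ≥ x(S_{m+1}) gives

$$x_{a_m}+x_{a_{m+1}}\ge x_{d_m}+x_{e_{m+1}}>0.$$

If $x_{a_m}>0$, add column a_m to column d_m. The result is the interval from T_q to S_{m+1}.

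If $x_{a_m}=0$, add column a_{m+1} instead. The result is the same interval, except for an entry 2 in row T_{m+1}. That row is not tight, because $x(T_{m+1})=x(T_m)+x_{d_m}>1$. □

**Lemma 3.** *𝒜 − v is ideal.*

*Proof.* Order the rows as L₁, K₁, C₁, …, C_{q−1}, L_q, K_q. Only the columns e_m and e_{m+1} fail to be intervals. For a given m, number the rows L_m, K_m, C_m, L_{m+1}, K_{m+1}, C_{m+1} from 1 to 6. These blocks of six rows are disjoint for different m. The relevant columns are

$$e_m:\{1,3,5\},\qquad e_{m+1}:\{2,4,6\},\qquad a_m:\{2,3,4\},\qquad d_m:\{3,4,5\}.$$

Let x be a vertex. We treat each block separately.

Suppose rows 3 and 4 are both tight. Their difference is the equation $x_{e_m}=x_{e_{m+1}}$. So rows 2 and 5, where tight, can be replaced by their untwisted versions without changing the solution set of the tight equations. Both columns become intervals.

Suppose row 4 is not tight. If $x_{d_m}>0$, subtract column d_m from column e_m and add it to column e_{m+1}, whenever these are present in N. With row 4 omitted, they become the intervals {1} and {2, 3, 5, 6}. If $x_{d_m}=0$, then x(K_m) ≥ x(L_{m+1}) > 1. With rows 2 and 4 omitted, both columns are already intervals.

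The case where row 3 is not tight is symmetric: reverse the six rows, and interchange e_m with e_{m+1} and a_m with d_m. □

**Lemma 4.** *In the decomposition provided by Lemma 1, no member of ℬ is bad.*

*Proof.* Put φ := y_v. Then S_i is bad exactly when y(L_i) < φ, and T_i is bad exactly when y(K_i) < φ. The set T₀ is not bad, since v ∈ K₀. By (a), y(C_i) ≥ φ for all i. We will use the identities

$$y(C_m)+y(C_{m+1})-y(K_m)-y(K_{m+1})=y_{d_{m+1}}-y_{d_{m-1}},\tag{3}$$

$$y(K_m)+y(K_{m+1})-y(L_m)-y(L_{m+1})=y_{a_{m+1}}-y_{a_{m-1}},\tag{4}$$

$$y(K_m)+y(C_m)-y(L_m)-y(L_{m+1})=y_{a_m}-y_{a_{m-1}}.\tag{5}$$

Suppose some set is bad. Then φ > 0, so v ∈ Y.

*Claim (1).* If S_i is bad, then S₁ is bad and S_i ∖ S₁ ⊆ Y. If S_{m+1} is bad, then d_m, e_m ∈ Y.

Let S_i be bad, with i ≥ 2. From y(C_{i−1}) ≥ φ > y(L_i) we get e_{i−1} ∈ Y. If i − 2 ∉ M, then S_{i−1} ∖ S_i = {e_{i−1}}, so by (b) the set S_{i−1} is bad and S_i ∖ S_{i−1} ⊆ Y. Taking i = m + 1 proves the second assertion.

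Now let i = m + 2, and suppose e_m ∉ Y. By the second assertion, S_{m+1} is not bad. Since S_{m+1} ∖ S_{m+2} = {d_m, e_{m+1}}, property (b) gives d_m ∉ Y. Hence a_m ∈ Y, because y(C_m) ≥ φ. Also

$$y(K_{m+1})=y_{a_{m+1}}\le y(L_{m+2})<\varphi,$$

so T_{m+1} is bad. Applying (b) with T_m ∖ T_{m+1} = {a_m} gives d_m ∈ Y, a contradiction.

Thus S_m ∖ S_{m+2} = {e_m, e_{m+1}} ⊆ Y. By (b), S_m is bad and S_{m+2} ∖ S_m ⊆ Y. The first assertion follows by induction on i.

*Claim (2).* If T_{m+1} is bad, then so is T_m. If T_i is bad and i < q, then T_{i+1} is bad and a_i ∈ Y.

If T_{m+1} is bad, then y(C_m) > y(K_{m+1}). So a_m ∈ Y, and T_m is bad by (b).

For the second assertion, by (b) it suffices to show d_i ∈ Y.

- If K_i is not twisted, this follows from y(C_i) > y(K_i).
- If i = m and d_m ∉ Y, then y(L_{m+1}) ≤ y(K_m) < φ, contradicting Claim (1).
- If i = m + 1, then T_m and T_{m+1} are both bad, and (3) gives d_{m+1} ∈ Y.

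*Claim (3).* S₁ is bad.

By Claim (1), it suffices to find any bad S_j. We may assume that some T_i is bad. Take the least such i. Then i ≥ 1, a_{i−1} ∉ Y by (b), and i − 1 ∉ M by Claim (2).

If i ∉ M, then y(L_i) ≤ y(K_i) < φ. If i = m, then T_{m+1} is bad as well, and (4) gives y(L_m) + y(L_{m+1}) < 2φ. In both cases some S_j is bad.

*Claim (4).* If S_m is bad, then so is S_{m+2}.

By (b) it suffices to show a_m, a_{m+1} ∈ Y. If T_m or T_{m+1} is bad, then both are, and Claim (2) applies because m + 1 < q. So assume y(K_m) ≥ φ and y(K_{m+1}) ≥ φ.

If d_m ∈ Y, then S_{m+1} is bad by (b), and the left-hand sides of (4) and (5) are positive. If d_m ∉ Y, then $y_{d_m}+y_{e_m}\le y(L_m)<\varphi$, so the rows C_m and K_{m+1} force a_m, a_{m+1} ∈ Y. This proves the claim.

To finish, take the largest i such that S_i is bad and i − 1 ∉ M. It exists by Claim (3), and i ∉ M by Claim (4). Put S_{q+1} := T₀. Then S_{i+1} is not bad and S_{i+1} ∖ S_i = {a_i}, so a_i ∉ Y by (b). Hence y(K_i) ≤ y(L_i) < φ, and T_i is bad. Claim (2) now forces i = q.

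So S₁ and T_q are disjoint bad sets. The complement of their union is {v} ∪ (S_q ∖ S₁), which lies in Y by Claim (1). This contradicts (c). □

*Proof of Theorem 1.* Let 𝒞 consist of the minimal members of 𝒜 ∪ ℛ, and put $P:=P^{\ge}(\mathcal C)$. Every member of ℬ is a cover of 𝒞.

*The shortest rows.* A cover of ℬ meets the disjoint sets S₁ and T_q, so it has at least two elements. If it has exactly two, then it contains a₀ or a_q, because it also meets T₀. If it contains a₀, its other element is in T₁ ∩ T_q = {d₀, a_q}. If it contains a_q, its other element is in S₁ ∩ S_q = {a₀, e_q}. So every member of ℛ has at least four elements or is one of C₀, C_q, K₀. Therefore w = (1/3)**1** lies in P, and the rows of 𝒞 tight at w are exactly those of 𝒜.

*The vertices.* Let x ∈ P. We show that x dominates a convex combination of w and covers of 𝒞. We may assume x_v ≤ 1. By Lemmas 1, 2 and 4, x has a decomposition (2) with y(A) ≥ y_v for all A ∈ 𝒜. If y_v = 0, we are done. Otherwise, by Lemma 3, y/y_v dominates a convex combination of sets X ∪ {v}, where X covers 𝒜 − v. All these sets cover 𝒞.

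Every element lies in three of the n rows of 𝒜, so every cover has at least ⌈n/3⌉ = s elements. The members of ℬ attain this bound. Since w(V) = n/3 < s, the polyhedron P is not integer, and w is its only fractional vertex.

*Minimality.* The face x_u = 0 does not contain w, so it is integer. Every vertex of Pᵘ is the projection of a vertex of P, and Pᵘ is described by nonnegativity and the rows avoiding u. The projection of w is positive and is tight for only n − 3 of these rows, so it is not a vertex. Thus Pᵘ is integer. Hence 𝒞 is minimal nonideal, with core 𝒜_M.

*Counting.* Let M be nonempty, and join two rows of 𝒜_M when they share two elements. The components of this graph are:

- for each m ∈ M, the path K_m, L_{m+1}, C_m, K_{m+1}, with four rows;
- for successive elements m < m′ of M, the path from C_{m+1} to L_{m′}, with 3(m′ − m) − 4 rows;
- the path through K₀, whose number of rows is at least 7 and is congruent to 1 modulo 3.

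The three kinds are distinguished by their sizes. Two components have an element of V in common exactly when they are neighbours in the cyclic order. Hence the isomorphism type of 𝒜_M determines the sequence of gaps of M up to reversal.

A set M containing 1 is determined by its gaps. The sparse sets containing 1 correspond to the subsets of {3, …, s − 3} with no two consecutive elements, and there are $F_{s-3}$ of these. Each isomorphism type arises from at most two of them. □

## 5 The Packing Case

Now ε = −1, n = rs + 1, V = ℤₙ and v = 0. Put

$$A_j=\{j,j+1,\dots,j+r-1\},\qquad B_j=\{j+r,j+2r,\dots,j+sr\}.$$

Since j + sr = j − 1 in ℤₙ, the set B_j misses A_j and meets every other row of $\mathcal A:=C_n^r$ once. It contains 0 exactly when j belongs to

$$J:=\{1,\ 1+r,\ \dots,\ 1+(s-1)r\}.$$

Let ℬ := {B_j : j ∉ J}, with A_j the associate of B_j. The members of ℬ are intervals in the order r, 2r, …, (n − 1)r, so ℬ is ideal.

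The indices outside J are of two kinds. The *inner* ones are t + kr, with 2 ≤ t ≤ r and 0 ≤ k ≤ s − 2. The *outer* ones are 1 − r, …, 0. The s rows A_j with j ∈ J partition V ∖ {0}, and so do the r sets B_j with j outer.

**Lemma 5.** *In the decomposition provided by Lemma 1, no member of ℬ is bad.*

*Proof.* Call j bad if B_j is a bad member of ℬ. By (a), this is equivalent to y(A_j) > y₀. Suppose some index is bad. Then 0 ∈ Y, since otherwise the rows A_j with j ∈ J would force y = 0.

Applying (b) to B_j and B_{j±r} gives two rules.

- (→) If j ≠ 1 − r is bad and j + r − 1 ∈ Y, then j + r is bad and j + r ∈ Y.
- (←) If j ≠ 0 is bad and j ∈ Y, then j − r is bad and j − 1 ∈ Y.

Let [j, l] be a maximal interval of bad indices. Its indices are all inner or all outer. From y(A_j) > y(A_{j−1}) we get j + r − 1 ∈ Y. So unless j = 1 − r, rule (→) applies successively to j, j + 1, …, l. Similarly, y(A_l) > y(A_{l+1}) gives l ∈ Y. So unless l = 0, rule (←) applies successively to l, l − 1, …, j.

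In particular, both rules apply to every bad inner index. Hence the set

$$\Theta:=\{t\in\{2,\dots,r\}: t+kr\text{ is bad}\}$$

is the same for all k = 0, …, s − 2. Applying (←) at t and (→) at t + (s − 2)r shows that

$$t\in\Theta\ \Longrightarrow\ t-r\text{ and }t-r-1\text{ are bad, and }\ t,\ t-r-2\in Y.\tag{6}$$

So some outer index is bad. Let [j, l] be a maximal interval of bad outer indices. If j ≠ 1 − r, then (→) gives j + r ∈ Θ, and j − 1 is bad by (6). If l ≠ 0, then (←) gives l + r + 1 ∈ Θ, and l + 1 is bad by (6). Both conclusions contradict maximality. Thus *all outer indices are bad*.

It follows that u + 1 ∈ Θ whenever u ∈ Y ∩ {1, …, r − 1}, by (→) at u − r + 1. Such a u exists because y(A₀) > y₀. Since Θ ⊆ Y by (6), repeating this step gives r ∈ Θ. If t ∈ Θ and t ≥ 3, then by (6) rule (←) applies at t − r − 2, and gives t − 1 ∈ Θ. Therefore Θ = {2, …, r}.

The sets B₂, …, B_r are thus bad. They are pairwise disjoint, and the complement of their union is

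$$\{0,r\}\cup\{1+kr:1\le k\le s-1\}.$$

We know that 0, r ∈ Y. Also 1 + kr ∈ Y, because (→) applies at the bad inner index 2 + (k − 1)r. This contradicts (c). □

*Proof of Theorem 2.* Take $A^{\ge}:=\mathcal R$ and $P:=P^{\le}(\mathcal A)\cap P^{\ge}(\mathcal R)$. Since ℬ has r disjoint members, every member of ℛ has at least r + 1 elements. So w ∈ P. Every B_j also lies in P, since it either contains 0 or belongs to ℬ.

Let x ∈ P. By Lemmas 1 and 5, x has a decomposition (2) with y(A) ≤ y₀ for all A ∈ 𝒜. If y₀ = 0, then y = 0. Otherwise y/y₀ lies on the face x₀ = 1 of $P^{\le}(\mathcal A)$, which is contained in P. On this face the rows through 0 only force coordinates to vanish, and the other rows are intervals of 1, …, n − 1. So the face is integer.

Thus P is the convex hull of w and its integer points. Summing the packing constraints shows that integer points have coordinate sum at most s, whereas w(V) = n/r > s. Hence w is the only fractional vertex.

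The faces x_u = 0 avoid w and are therefore integer. The r sets B_j with u ∈ A_j partition V ∖ {u}, so their average has the same projection as w. Hence Pᵘ is integer as well. □

## 6 Comments

### 6.1 The Two Notions of Minimality

Sebő [14] also studies *combinatorial* minimality, in which minors of the packing and covering polyhedra are taken separately and then intersected. His mixed odd circuits are combinatorially minimal without being polyhedrally minimal.

Theorem 2 shows that the reverse implication fails too. In a combinatorially minimal system, the packing matrix is perfect or minimal imperfect [14, Section 5.2]. For r, s ≥ 3, the matrix $C_{rs+1}^r$ is imperfect, and by [3] it is not minimal imperfect. So the two notions are incomparable.

### 6.2 What Remains Open

Producing regular matrices by modifying circulants or by inserting ladders is an established idea [2], [4], [11]. The contribution here is their completion to minimal noninteger polyhedra.

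Theorem 1 concerns r = 3 and μ = 2. It does not give exponentially many cores when both r and s are at least 4, and it does not decide which cubic matrices are cores. It rules out any list of cores of polynomial growth, but a description of all cores by composition operations remains possible.
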